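# A phase transition in the large-sample behaviour of quartet-based summary methods with linked loci

Claude

*Autonomous unpublished manuscript*

## Abstract

When gene trees are independent, the probability that ASTRAL returns the wrong species tree decays exponentially in the number $N$ of genes. We determine whether this survives linkage. We take loci evenly spaced along one chromosome, evolving under the exact multispecies coalescent with recombination. The binary species tree and the recombination rate between adjacent loci are fixed, and gene trees are known without error. We prove that the error probability of exact ASTRAL decays exponentially if and only if every internal branch not incident to the root is longer than $\ln(3/2)$ coalescent units. If one such branch is shorter, the error probability is $\exp(-\Theta(N/\ln N))$. In that case every method that uses only quartet counts has an error of this order, or worse, on that tree or on a neighbouring one. The threshold does not depend on the recombination rate. For four taxa, the decay is always exponential on the balanced tree, and is exponential on the caterpillar exactly when the correct topology has probability above $5/9$.

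**Keywords:** species tree, asymptotic behaviour, coalescent with recombination, large deviations

## 1 Introduction

Incomplete lineage sorting causes gene trees to disagree with the species tree in which they evolve. Summary methods accept this disagreement and combine many gene trees into one estimate. ASTRAL (Mirarab et al., 2014) returns a tree sharing as many quartets as possible with its input, and is statistically consistent under the multispecies coalescent (MSC; Rannala & Yang, 2003). We consider its exact mode throughout.

Two studies quantify this consistency. Shekhar, Roch, and Mirarab (2017) bounded the number of genes needed to reach a given accuracy. Chan, Li, and Scornavacca (2022) showed that the error probability decays exponentially in the number of genes. They also found the rate for four taxa, where it depends only on the probability $p$ of the correct topology. Both studies assume independent gene trees.

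A large sample of genes, however, must contain many from the same chromosome. Their joint law is given by the coalescent with recombination (Hudson, 1983; Griffiths & Marjoram, 1997). In this model the sequence of gene trees is not Markov, and the correlation between coalescence times falls only as the inverse of the distance between loci. Large-deviation theorems for weakly dependent sequences therefore do not apply.

Slatkin and Pollack (2006) analysed concordance at two linked loci. Wang and Liu (2016) and He, Scornavacca, and Chan (2026) used simulations to study how recombination and dependence affect species tree inference. Hill and Roch (2022) treated the different problem of recombination within loci. For a single population, Depperschmidt, Pardoux, and Pfaffelhuber (2015) proved polynomial mixing bounds, and Lambert, Miró Pina, and Schertzer (2021) described the ancestry of a long chromosome. To our knowledge, none of this work determines how fast the error probability of a summary method decays.

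In this paper, we find the order of this decay for evenly spaced loci and error-free gene trees. Let $l_*$ be the length of the shortest internal branch not incident to the root. For a fixed species tree and a fixed, finite spacing, we prove that

$$
\ln P(\text{error})=\begin{cases}-\Theta(N), & l_*>\ln(3/2),\\ -\Theta(N/\ln N), & l_*<\ln(3/2).\end{cases}
$$

At the threshold itself, the decay is not exponential. We also show that, below the threshold, no other use of quartet counts restores exponential decay on both the tree and its neighbour.

The threshold has a simple explanation. With subexponential probability, the ancestry of a whole chromosome can be gathered onto very few lineages. On a caterpillar $(((a,b),c),d)$, the lineage of $c$ can then absorb all the lineages of $a$ and $b$ as soon as it meets them. Every locus that failed to coalesce in the internal branch, of length $l$, now supports a wrong topology. The three topologies have frequencies $1-e^{-l}$, $e^{-l}/2$ and $e^{-l}/2$, so ASTRAL fails if $e^{-l}>2/3$.

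The main difficulty is to prove that nothing worse can happen with subexponential probability. In particular, although linkage makes it cheap to add coalescences, we show that suppressing them remains exponentially unlikely.

## 2 Linked loci

Let $S$ be a rooted binary species tree with $n\ge4$ leaves and positive, finite branch lengths in coalescent units. We do not assume a molecular clock. Each branch is a population, and time increases towards the root.

We sample one chromosome from each species, with loci $1,\dots,N$. The copy of a locus in one species is an *item*, and a *lineage* is a nonempty set of items. Each leaf starts with one lineage containing its $N$ items. Lineages are pooled at the nodes of $S$, and otherwise change in two ways.

- Each pair of lineages in the same population **merges** at rate 1.
- For each gap between adjacent loci lying between its leftmost and rightmost loci, a lineage **splits** at that gap at rate $\rho\in(0,\infty)$.

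Two items of one locus *coalesce* when they first share a lineage. This defines a gene tree at each locus, whose marginal law is the MSC. ASTRAL is given the $N$ unrooted topologies, and breaks ties arbitrarily.

If we ignore some items, the others evolve by the same rules. In particular, keeping every $q$th locus gives the same model with rate $r=q\rho$. We write $M$ for the number of loci in such a thinned model. The notation $e^{-\Omega(M)}$ means a bound $c_1e^{-c_2M}$ with positive constants independent of $M$ and $r$.

We will repeatedly use the sequential construction of Wiuf and Hein (1999). Let $E$ and $W$ be sets of loci, with $E$ entirely to the left of $W$. We call the complete history of the items of $E$ the *environment*. Transitions that change the environment have rates depending only on its own state. Conditioning on it therefore leaves the rates of all other transitions unchanged.

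Given the environment, a single item of $W$ is a time-inhomogeneous Markov chain. Its *position* is either a lineage of the environment or *free*. A free item joins each environment lineage in its population at rate 1. An attached item follows its lineage through mergers and takes the right-hand part at splits. It becomes free at rate $r$ times its distance from the rightmost locus of that environment lineage. Two facts follow.

**(F1)** Items that are alone on their lineages in the restriction to $W$ follow independent chains, each until it takes part in a merger of that restriction.

**(F2)** Suppose an item is at distance at least $h$ from $E$. After time $t$, the law of its position is within total variation distance $e^{-rht}$ of the law $\pi$ obtained by starting it free.

For (F2), couple the two chains through a common clock of rate $rh$ that makes both free. Both facts hold for every environment.

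## 3 Three estimates for linked lineages

We now state the estimates on which our theorems rest. The first is the central technical result of the paper. Its constants do not depend on the initial linkage.

**Proposition 1** *For all $T,\epsilon>0$ there is $r_0$ with the following property. Let the items of two species, at $M$ loci with rate $r\ge r_0$, share a population for time $T$, starting from any state. Then more than $(e^{-T}+\epsilon)M$ loci remain uncoalesced with probability $e^{-\Omega(M)}$.*

The second says that a chromosome can be gathered onto few lineages cheaply. Put $R=\rho N$ and $L=\ln R$. The scale $R/L$ is the one found by Wiuf and Hein (1997) in simulations of the number of ancestors of a chromosome.

**Proposition 2** *Let $R$ be large. Run one population, from any state, for a time $T\ge R^{-1/4}$, and let $P$ be its law. There is a law $Q$, obtained by multiplying merger rates by factors between $1$ and $O(L^2)$ during the last $R^{-1/4}$ units of time, with the following properties. The relative entropy $H(Q|P)$ is $O(R/L)$, and the final number $K$ of lineages satisfies $E_QK\le R/L^2$.*

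The third limits bursts of coalescence when the loci are logarithmically far apart.

**Proposition 3** *There is an absolute constant $K_0$ with the following property. Let two species have pendant branches of length at least $\tau\in(0,1]$, and suppose $r\tau\ge K_0\ln(M+1)$. Let $Z$ count the loci whose two items coalesce in a given interval of length $\delta$ in a common ancestral population. Then $Ee^Z\le e^{220\delta M}$.*

The proofs are given in Appendices A, B and C.

## 4 4-taxon species tree

Suppose that $S$ is the caterpillar $(((a,b),c),d)$ or the balanced tree $((a,b),(c,d))$. Let $l$ be the length of the branch above $(a,b)$. Let $N_1,N_2,N_3$ count the gene trees with topologies $ab|cd$, $ac|bd$ and $ad|bc$.

We first show that, given all earlier loci, the items of a new locus quickly forget where they started. Suppose that $k$ of them share a population during an interval $I$. To *restart* them means the following. If no two have coalesced before $I$, we replace their positions at the end of $I$ by independent samples from $\pi$, and then let them continue. Items placed on the same environment lineage coalesce at once, in uniformly random order.

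**Lemma 4** *Given the environment, restarting changes the law of the gene tree topology by at most*

$$
P(\text{the first coalescence among the }k\text{ items occurs in }I)+ke^{-r|I|}
$$

*in total variation. The coupling preserves the history before $I$.*

*Proof* By (F1), the items follow independent chains in $I$ until two coalesce. By (F2), the endpoints of these chains can be coupled to independent samples from $\pi$, with failure probability at most $ke^{-r|I|}$. If neither event occurs, the two processes agree. ∎

For the balanced tree we also need a deterministic inequality. It is a tree version of the two-sample inequality of Lehmann (1951); see Grünewald and Huang (2026) for closely related results on quartet covariance.

**Lemma 5** *Let $\mu,\nu$ be probability measures on the leaves of an unrooted binary tree. Draw $a,b$ from $\mu$ and $c,d$ from $\nu$, all independently. Let $ab|cd$ mean that the paths $a$–$b$ and $c$–$d$ are disjoint. Then $P(ab|cd)\ge P(ac|bd)$.*

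*Proof* The indicator of $ab|cd$ equals the number of edges separating $\{a,b\}$ from $\{c,d\}$, minus the number of internal vertices with the two pairs in two different components. For an edge $e$, let $x_e$ be the difference between $\mu$ and $\nu$ on one side. For an internal vertex $v$, let $\mu_i,\nu_i$ be the masses of its three components. Then

$$
P(ab|cd)-P(ac|bd)=\sum_e x_e^2-\sum_v\sum_{i<j}(\mu_i\nu_j-\mu_j\nu_i)^2 .
$$

At a vertex, put $x_i=\mu_i-\nu_i$. These sum to zero, so $2x_ix_j=x_k^2-x_i^2-x_j^2$ for $\{i,j,k\}=\{1,2,3\}$. Hence

$$
\sum_{i<j}(x_i\nu_j-x_j\nu_i)^2=\sum_i x_i^2(1-\nu_i-3\nu_j\nu_k)\le\sum_i x_i^2(1-\nu_i).
$$

The left side is the vertex term. The two weights $1-\nu_i$ given to an internal edge by its endpoints sum to 1, and a pendant edge receives only one. The result follows. ∎

**Theorem 6** *Fix a 4-taxon species tree and $\rho$, and let $N\to\infty$.*

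*(i) If the tree is balanced, or is a caterpillar with $l>\ln(3/2)$, then $P(N_1\le\max(N_2,N_3))\le e^{-\Omega(N)}$.*

*(ii) In every case, $P(N_1\le\max(N_2,N_3))\le e^{-\Omega(N/\ln N)}$.*

*Proof* Divide the loci into residue classes modulo $q$. For (i), we take $q$ to be a large constant. For (ii), we take it to be a large constant times $\ln N$. It suffices to show that, in each class, the correct topology is strictly the most frequent except with probability $e^{-\Omega(M)}$.

Fix a class and a small $\epsilon>0$. At each locus, let $Z_1,Z_2,Z_3$ be the indicators of the three topologies. Let $\mathbb E$ denote expectation given the complete history of the earlier loci of the class. If a uniformly bounded variable $X$ at each locus has $\mathbb EX\ge-\epsilon$, then Azuma's inequality gives

$$
\sum X\ge-2\epsilon M\quad\text{except with probability }e^{-\Omega(M)}.\tag{1}
$$

All the inequalities for sums below hold with this exception.

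*Caterpillar with $l>\ln(3/2)$.* Divide the branch above $(a,b)$ into $J$ equal intervals. Given the environment, one of them contains the coalescence of $a$ and $b$ with probability at most $1/J$. Restart the pair there. In the restarted process, $a$ and $b$ have either coalesced or are exchangeable. Lemma 4 gives

$$
|\mathbb E(Z_2-Z_3)|\le 2/J+4e^{-rl/J}\le\epsilon
$$

when $J$, and then $r$, is large. Thus $|\sum Z_2-\sum Z_3|\le2\epsilon M$. Proposition 1 gives $\sum Z_1\ge(1-e^{-l}-\epsilon)M$, so each wrong topology occurs at most $(e^{-l}+3\epsilon)M/2$ times. Since $e^{-l}<2/3$, this suffices for small $\epsilon$.

*Balanced tree.* Let $\mathcal A$ be the event that $a$ and $b$ coalesce in the first half of the branch above them. As before, restart $a,b$ in a suitable interval in the second half of this branch. Restart $c,d$ in a suitable interval of their own branch. For large $r$, this changes the law by at most $\epsilon/2$.

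If either pair coalesced before its interval, then $Z_1-Z_2-1_{\mathcal A}\ge0$. Otherwise $1_{\mathcal A}=0$, and both pairs start afresh from independent positions.

In this last case, start $k$ items in each of the two branches instead of two. Apply Lemma 5 to their gene tree, with $\mu$ and $\nu$ uniform on the two groups. Any two items from each group evolve as the original four do, and the four sampled leaves are distinct with probability $1-O(1/k)$. Letting $k\to\infty$ shows that $Z_1-Z_2$ has nonnegative mean in this case.

Hence $\mathbb E(Z_1-Z_2-1_{\mathcal A})\ge-\epsilon$. By (1) and Proposition 1,

$$
\sum(Z_1-Z_2)\ge(1-e^{-l/2}-3\epsilon)M>0 .
$$

The same argument applies to $Z_3$.

*Any caterpillar, with $q$ of order $\ln N$.* Let $I$ be the first $\delta$ units of time in the branch above $((a,b),c)$, for a small fixed $\delta$. Now let $\mathcal A$ be the event that $a$ and $b$ coalesce before $I$. Let $\mathcal F$ be the event that some two of $a,b,c$ coalesce in $I$.

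Restart these three items in $I$. Off $\mathcal A$ they become exchangeable, so Lemma 4 gives

$$
\mathbb E(Z_1-Z_2-1_{\mathcal A}+2\cdot1_{\mathcal F})\ge-6e^{-r\delta}\ge-\epsilon .
$$

Proposition 3, applied to each of the three pairs, gives $\sum1_{\mathcal F}\le1320\,\delta M$. Therefore

$$
\sum(Z_1-Z_2)\ge(1-e^{-l}-3\epsilon-2640\,\delta)M,
$$

which is positive for small $\epsilon$ and $\delta$. Again the same holds for $Z_3$. ∎

## 5 General species tree

We now construct the unlikely histories that mislead quartet methods. Let $x$ be an internal branch not incident to the root. Let $A,B$ be the two clades below it and $C$ its sister clade. The remaining species form a nonempty set $D$.

For integers $n_1,n_2,n_3$ summing to $N$, let $\mathcal G(n_1,n_2,n_3)$ be the event that:

1. a single lineage leaves each of the branches immediately above $A$, $B$ and $C$;
2. the parent branch of $x$ contains a single lineage at time $N^{-2}$ after its start;
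3. the resolutions $AB|C$, $AC|B$ and $BC|A$ occur at exactly $n_1$, $n_2$ and $n_3$ loci.

**Lemma 7** *Suppose that $x$ has length $l<\ln(3/2)$. If $\lceil N/3\rceil-1\le n_1\le N$ and $|n_2-n_3|\le1$, then $P(\mathcal G(n_1,n_2,n_3))\ge e^{-O(N/\ln N)}$.*

*Proof* We use two observations. First, the data-processing inequality gives, for any event $\mathcal B$,

$$
\ln P(\mathcal B)\ge-\frac{H(Q|P)+\ln2}{Q(\mathcal B)}.\tag{2}
$$

Second, suppose that a population has $O(R/L^2)$ lineages, and prescribe a sequence of $j=O(R/L^2)$ possible transitions. The total transition rate stays $O(N^2)$. The probability that exactly this sequence occurs in the next $N^{-2}$ units of time is therefore at least

$$
e^{-O(1)}\frac{(\min(1,\rho)N^{-2})^j}{j!}=e^{-O(N/\ln N)}.\tag{3}
$$

In each branch above $A$, $B$ and $C$, apply Proposition 2 up to time $N^{-2}$ before the top. By Markov's inequality and (2), at most $2R/L^2$ lineages remain with probability $e^{-O(N/\ln N)}$. By (3), merging them all has a cost of the same order. This gives condition 1.

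Next, apply Proposition 2 on $x$. Under $Q$, each locus coalesces on $x$ with probability at most $1-e^{-l}+O(L^2R^{-1/4})$, and $1-e^{-l}<1/3$. By Markov's inequality, there is a $Q$-probability bounded away from zero that fewer than $N/3$ loci coalesce and only $O(R/L^2)$ lineages leave $x$. By (2), this event has $P$-probability $e^{-O(N/\ln N)}$.

It remains to prescribe transitions in the parent branch. Call a locus *open* if it did not coalesce on $x$. At least $m=n_2+n_3$ loci are open. Choose a first cut with exactly $m$ open loci to its right, and a second cut to the right of the first. Split every lineage that spans a cut, and number the lineages leaving $x$ arbitrarily. Then proceed as follows.

- In the left part, merge all the pieces from $x$, and then add the piece from $C$.
- In the middle part, let the piece from $C$ absorb the others in increasing order.
- In the right part, let it absorb them in decreasing order.
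- Finally, merge the three parts.

Exactly $n_1$ loci now have resolution $AB|C$. Reversing the order exchanges $AC|B$ and $BC|A$ at each open locus. As the second cut moves across its range, the number of $AC|B$ loci therefore moves from some $z$ to $m-z$, in steps of at most one. It takes both values $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, so some second cut gives $n_2$. We have used $O(R/L^2)$ transitions, and (3) completes the proof. ∎

We can now prove our main result.

**Theorem 8** *Fix $S$ and $\rho$ as in Section 2. Let $l_*$ be the minimum length of an internal branch not incident to the root, with $l_*=\infty$ if there is none. As $N\to\infty$, the error probability of exact ASTRAL, given the true gene trees, satisfies:*

*(i) if $l_*>\ln(3/2)$, then $\ln P(\mathrm{error})=-\Theta(N)$;*

*(ii) if $l_*<\ln(3/2)$, then $\ln P(\mathrm{error})=-\Theta(N/\ln N)$;*

*(iii) if $l_*=\ln(3/2)$, then $\ln P(\mathrm{error})=o(N)$ and $\ln P(\mathrm{error})\le-\Omega(N/\ln N)$.*

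*The implied constants may depend on $S$ and $\rho$.*

*Proof* ASTRAL succeeds if every quartet has its correct topology strictly more often than either alternative. If four species induce a caterpillar, then the branch above its cherry is a path of $S$ that avoids the root, and so has length at least $l_*$. All the upper bounds follow from Theorem 6 and a union bound over quartets.

For the lower bound in (i), fix a wrong topology. With probability at least $e^{-O(N)}$, the $n$ initial lineages never split and merge into that topology within one unit of time above the root. All gene trees then have that topology, and ASTRAL returns it.

For (ii), let $x$ attain $l_*$, and apply Lemma 7 with $n_1=\lceil N/3\rceil-1$. On this event, $\max(n_2,n_3)>n_1$. A nearest-neighbour interchange at $x$ changes only the quartets with one species in each of $A,B,C,D$. One of the two interchanges therefore raises the score by $(\max(n_2,n_3)-n_1)|A||B||C||D|>0$, and ASTRAL fails.

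For (iii), fix a small $\eta>0$. In the proof of Lemma 7, additionally require that the two lineages entering $x$ do nothing for time $\eta$. This has probability at least $e^{-(2R+1)\eta}$, and the rest of $x$ is shorter than $\ln(3/2)$. Hence $\liminf N^{-1}\ln P(\text{error})\ge-2\rho\eta$. Now let $\eta\to0$. ∎

**Note.** For the 4-taxon caterpillar, $p=1-\frac23e^{-l}$, so the threshold is $p=5/9$. For the balanced tree, $l_*=\infty$. Two species trees with the same unrooted gene tree distribution at each locus can thus have different orders of decay.

The slow decay is not peculiar to the objective of ASTRAL. By the *quartet counts* we mean the number of gene trees displaying each topology on each set of four species.

**Theorem 9** *Fix $S$ and $\rho$, and suppose that an internal branch $x$ not incident to the root is shorter than $\ln(3/2)$. Form $S'$ by exchanging $B$ and $C$, each together with the branch above it. For every method, possibly randomised, that depends only on the quartet counts,*

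$$
P_S(\mathrm{error})+P_{S'}(\mathrm{error})\ge e^{-O(N/\ln N)} .
$$

*The implied constant does not depend on the method.*

*Proof* Choose $n_1,n_2,n_3$ differing by at most one. By Lemma 7, the event $\mathcal G$ with these counts has probability at least $e^{-O(N/\ln N)}$ under both trees.

On $\mathcal G$, the quartet counts are determined by $(n_1,n_2,n_3)$ and two further ingredients. These are the gene trees within $A$, $B$ and $C$, and the gene trees on $D$ together with the single lineage in condition 2. By the Markov property, their conditional law given $\mathcal G$ is the same under $S$ and $S'$. The output of the method therefore has the same conditional law under both trees. Since the trees differ, the two conditional error probabilities sum to at least 1. ∎

## 6 Discussion

We have shown that, for evenly spaced loci on one chromosome, exponential decay of the error probability is a property of the species tree. It holds exactly when all internal branches away from the root exceed $\ln(3/2)$. A larger fixed spacing does not change this conclusion, although independent loci give exponential decay for every tree.

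The slow decay comes from mergers between lineages that carry distant parts of the chromosome. Such mergers are omitted by the sequentially Markov approximation of McVean and Cardin (2005). We therefore would not expect simulations under that approximation to show the transition.

These results are asymptotic. Our constants are far from optimal, and when $\rho$ is large the two regimes may separate only at very small error probabilities. The theorems do not say that linkage makes ASTRAL unreliable at a particular sample size. They also assume the usual large-population limit, a common scaled recombination rate, and correct gene trees.

Several questions remain. We have not found the leading constants, or the exact order at the threshold. Theorem 9 also does not cover methods that use the order of the gene trees along the chromosome. It would be interesting to know whether this information can restore exponential decay below the threshold.

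## Appendix A Proof of Proposition 1

We work on $[0,T]$ and assume $rT\ge1$. Coalescence could be suppressed cheaply if many loci shared the same pair of lineages. We rule this out one distance scale at a time.

Let an uncoalesced locus $i$ have its items on lineages $u$ and $v$. For $w=1,2,4,\dots$, consider the loci $j$ with $w\le i-j<2w$. We say that $i$ is *left-crowded at scale $w$* if either:

- one of these loci has an item on each of $u$ and $v$; or
- these loci together put more than $w^{1/4}$ items on $u$, or more than $w^{1/4}$ on $v$.

Right-crowding is defined by reflection, and satisfies the same estimates. A locus that is not crowded at any scale shares its pair of lineages with no other locus.

### A.1 Bounded scales

**Lemma 10** *Fix a power of two $w_0$ and $\epsilon>0$. Let $T_i$ be the time for which locus $i$ is left-crowded at some scale below $w_0$. For sufficiently large $r$, we have $\sum_iT_i\le\epsilon M$ except with probability $e^{-\Omega(M)}$.*

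*Proof* Condition on the history of all loci to the left of $i$. Put $\delta=r^{-1/2}$ and $\eta=2e^{-r\delta}$. For $t\ge\delta$, let $\mathcal H$ be the set of environment lineages that carry, at time $t$, an item of one of the $w_0$ preceding loci. Then $|\mathcal H|\le2w_0$, and crowding requires an item of $i$ to be on $\mathcal H$.

Suppose that $i$ is uncoalesced at time $t-\delta$. By (F1) and (F2), it is crowded at time $t$ with probability at most $2\pi(\mathcal H)+\eta$. It coalesces by time $t$ with probability at least $\pi(\mathcal H)^2/(2w_0)-\eta$, since it must do so if the two independent chains end on the same lineage.

Let $\kappa(t)$ be the probability of coalescing in $(t-\delta,t]$. By Jensen's inequality, the probability of crowding at time $t$ is at most $2\sqrt{2w_0(\kappa(t)+\eta)}+\eta$. A locus coalesces only once, so $\int_\delta^T\kappa\le\delta$. The conditional mean of $T_i$ is therefore at most

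$$
\delta+\eta T+2\sqrt{2w_0T(\delta+\eta T)} .
$$

This tends to zero as $r\to\infty$, uniformly in the environment. Azuma's inequality completes the proof. ∎

### A.2 One time step at a large scale

Let $w\le M$ be a scale larger than a sufficiently large absolute constant. Put

$$
g=\lfloor w^{4/5}\rfloor,\quad m=\lfloor w^{3/5}/100\rfloor,\quad \delta=\frac{2\ln w}{rw},\quad \beta=w^{-0.01},\quad y=w^{0.42}.
$$

Consider a window $J=[x,x+g)$ and a set $W$ of at most $m$ of its loci. Take as environment all loci up to $x-w/2$. Call a locus of $W$ *isolated* if each of its items is alone on its lineage in the restriction to $W$.

For a time step of length $\delta$, let $Y$ count the transitions of this restriction. Let $Z$ count the loci of $W$ that are isolated and left-crowded at scale $w$ at the end of the step.

**Lemma 11** *Given the environment and the state at the start of the step,*

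$$
P(Z>3\beta m,\ Y\le y)\le\exp(-w^{0.4}).
$$

*Proof* Consider the items of the loci that are isolated at the start. By (F1), they follow independent chains, and at most $2Y$ of them leave these chains by taking part in a merger.

Let $\pi$ be the final law of the chain for locus $x$, started free. The chain for any other locus of $J$ differs from it only by additional detachments, at rate at most $rg$. By (F2), we can couple the endpoints to independent samples $\xi_1,\xi_2,\dots$ from $\pi$. The individual couplings fail independently, each with probability at most $rg\delta+1/w$. The expected number of failures is at most $w^{0.4}\ln w$, so more than $y$ fail with probability at most $e^{-y}$.

Assume from now on that at most $y$ couplings fail and that $Y\le y$. Then all but $3y$ of these items end at their sampled positions without merging. In particular,

$$
\text{deleting at most }3y\text{ samples leaves no two on the same environment lineage.}\tag{4}
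$$

Call an environment lineage *heavy* if it has $\pi$-mass at least $w^{-3/4}$, or if at the end of the step it carries more than $w^{1/4}$ items from the loci in $(x-2w,x-w/2]$. There are at most $h=5w^{3/4}$ heavy lineages.

Suppose that at least $z=\lceil\beta m\rceil$ samples are heavy. Given which samples these are, the first $z$ are independent and identically distributed on at most $h$ values. Any $k$ such variables are distinct with probability at most $\exp(-\binom k2/h)$, since the uniform law maximises this probability. A union bound over the deleted samples shows that (4) then has probability at most

$$
z^{\lfloor3y\rfloor}\exp\left(-\binom{z-\lfloor3y\rfloor}{2}\Big/h\right)\le e^{-y}.
$$

The last inequality holds because $z^2/h$ has order $w^{0.43}$.

Now take a locus whose two samples are not heavy. These positions make it left-crowded only if they are the two lineages of a locus in $(x-2w,x-w/2]$. This event has probability at most $4w\cdot w^{-3/2}$, independently across loci. It occurs at more than $\beta m$ loci with probability at most $e^{-\beta m}\le e^{-y}$.

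Finally, a split leaves at most two items newly alone. Hence at most $2y$ loci are isolated at the end but not at the start. Outside events of total probability $3e^{-y}$, we conclude that $Z\le2\beta m+5y\le3\beta m$. ∎

### A.3 Summing over steps and windows

Let $B_w(t)$ count the loci that are left-crowded at scale $w$ at time $t$, but are not crowded on either side at any smaller scale.

**Lemma 12** *For every sufficiently large scale $w\le M$,*

$$
P\left(\int_0^TB_w(t)\,dt>21\beta TM\right)\le\exp(-w^{0.3}M).
$$

*Proof* Fix $J$, $W$ and $s\in[0,\delta)$, and condition on the environment. Consider the steps ending at the times $s+j\delta\le T$, for $j\ge1$. There are at most $\nu=T/\delta$ of them, and $\nu\ge m$. If $F_j$ is the event in Lemma 11 for step $j$, then

$$
Z_j/m\le3\beta+Y_j/y+1_{F_j}.
$$

The restriction to $W$ has at most $2m$ lineages, each splitting at rate at most $rg$. Its total number $\Pi$ of splits is therefore dominated by a Poisson variable of mean $\nu w^{0.4}\ln w$. Mergers exceed splits by at most $2m$, so $\sum_jY_j\le2m+2\Pi$.

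Put $\lambda=w^{0.4}/2$. Lemma 11 and the Cauchy–Schwarz inequality give

$$
E\exp\Big(\lambda\sum_jZ_j/m\Big)\le e^{3\lambda\beta\nu}\exp\Big(\tfrac12w^{-0.02}(2m+3\nu w^{0.4}\ln w)\Big)2^{\nu/2}\le e^{4\lambda\beta\nu}.
$$

Let $V_J$ be the average of $\sum_jZ_j/m$ over uniform $s$ and over uniform $m$-subsets $W$ of the $g$ positions of $J$. Positions beyond the end of the chromosome are ignored. By Jensen's inequality, $Ee^{\lambda V_J}\le e^{4\lambda\beta\nu}$, still conditionally on the environment.

Partition the chromosome into at most $2M/g$ such windows. Divide them cyclically into $k=\lceil w/g\rceil$ classes. Within a class, each $V_J$ is determined by the environment of the next window. Conditioning successively within classes, and applying Hölder's inequality between them, gives

$$
E\exp\Big(\frac\lambda k\sum_JV_J\Big)\le\exp\Big(\frac{8\lambda\beta\nu M}{kg}\Big).
$$

Since $kg\le2w$, we have $\sum_JV_J\le10\beta\nu M/g$, except with probability at most $\exp(-\lambda\beta\nu M/w)\le\exp(-w^{0.3}M)$.

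A locus counted by $B_w(t)$ is uncrowded at smaller scales. Summing over those scales, at most $26g^{1/4}$ other loci of its window have an item on either of its lineages. Given that it belongs to $W$, it is therefore isolated with probability at least $1/2$. Consequently,

$$
\sum_JV_J\ge\frac1{2g\delta}\int_\delta^TB_w(t)\,dt .
$$

This bounds the integral by $20\beta TM$. The initial interval contributes at most $\delta M\le\beta TM$. ∎

### A.4 Conclusion

The numbers $w^{-0.01}$ are summable over powers of two. Given $\epsilon'>0$, first choose $w_0$ large and then choose $r_0$ large. Lemmas 10 and 12, applied on both sides, show that the number $B_t$ of crowded loci satisfies $\int_0^TB_t\,dt\le\epsilon'M$, except with probability $e^{-\Omega(M)}$.

Let $U_t$ be the number of uncoalesced loci. Let $C_t$ count the mergers at which at least one locus coalesces. Its intensity $\Lambda_t$ is the number of distinct pairs of lineages occupied by uncoalesced loci, so $U_t-B_t\le\Lambda_t\le M$. Each such merger reduces $U_t$ by at least one. Hence

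$$
e^TU_T\le M+\int_0^Te^tB_t\,dt-\int_0^Te^t(dC_t-\Lambda_t\,dt).
$$

The last integral is a martingale with bounded jumps and predictable variation $O(M)$. By Bernstein's inequality for martingales, it is at least $-\epsilon'M$ except with probability $e^{-\Omega(M)}$. Taking $\epsilon'=\epsilon/2$ proves the proposition. ∎

## Appendix B Proof of Proposition 2

Place locus $i$ at position $\rho i$. Cut $[0,R]$ into cells at the points of a Poisson process of intensity $s$. Given the current lineages, let $\Phi_s$ be the expected number of pairs consisting of a lineage and a cell that it meets. A lineage contributes

$$
1+\sum_g(1-e^{-sg}),
$$

where $g$ ranges over the distances between its consecutive loci. In particular, $\Phi_0$ is the number of lineages.

Take $s=T-t$ and put $\varphi(t)=E_Q\Phi_s$. A distance $g$ is split at rate $g$, which raises $\Phi_s$ by $e^{-sg}$. This exactly cancels the change caused by the decrease of $s$. A merger lowers $\Phi_s$ by the expected number of cells met by both lineages. Thus $\varphi$ is nonincreasing.

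For $s\ge1/R$, divide $[0,R]$ into $m=\lceil Rs\rceil$ equal windows, whose length lies between $1/(2s)$ and $1/s$. Let $k_W$ lineages meet window $W$. Each window meets at most two cells on average, so $\Phi_s\le2\sum_Wk_W$.

Call two lineages *near* if they meet a common window. With probability at least $e^{-1}(1-e^{-1/2})>1/7$, a given window contains no cut, and is either the first window or follows a window containing a cut. Distinct windows of this kind lie in distinct cells. A merger therefore lowers $\Phi_s$ by at least $1/7$ for each common window.

Under $Q$, let near pairs merge at rate $\lambda\ge1$. Using $\binom k2\ge(k^2-1)/4$ and convexity,

$$
\varphi'\le-\frac\lambda7E_Q\sum_W\binom{k_W}2\le-\frac\lambda{28}\left(\frac{\varphi^2}{4m}-m\right).
$$

Let $\sigma=\ln(1/s)$ lie in $[L/4,3L/4]$. While $\varphi\ge R/L^2$, we have $\varphi\ge3m$ and $m\le2Rs$, so

$$
\frac{d}{d\sigma}\frac R\varphi\ge\frac\lambda{448}.
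$$

Starting at $\sigma=L/4$, run stages $j=0,1,\dots,J$, where $J$ is the least integer with $2^J\ge1792L$. In stage $j$, take $\lambda=4^j$ and let $\sigma$ increase by $2^{-j}L/4$. Use the original rates outside these stages. After stage $j$,

$$
R/\varphi\ge\min(L^2,\,2^jL/1792).
$$

Thus $E_QK=\varphi(T)\le R/L^2$. Also $4^J=O(L^2)$.

Stage 0 costs no entropy. Stage $j\ge1$ starts with $\varphi=O(2^{-j}R/L)$. Each near merger lowers $\Phi_s$ by at least $1/7$, so the expected number of them in this stage is $O(2^{-j}R/L)$. Each near pair costs entropy at rate $\lambda\ln\lambda-\lambda+1\le\lambda\ln\lambda$. The stage therefore costs at most $\ln\lambda$ times the expected number of near mergers. Summing $O(j2^{-j}R/L)$ over $j$ gives $H(Q|P)=O(R/L)$. ∎

## Appendix C Proof of Proposition 3

We use a witness-tree count, in the spirit of Moser and Tardos (2010). Call the species $a$ and $b$, and let the given interval $I$ start at $t_0$.

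At each merger in $I$ where loci coalesce, at least half of those loci have their $a$-items on the same one of the two merging lineages. Call such a set a *seed*. Seeds are disjoint, and their total size $n_0$ satisfies $Z\le2n_0$.

**Constructing a witness.** Scan time downwards, from the end of $I$ to $t_0-\tau$. We maintain disjoint *blocks* of loci. The $a$-items of each block lie on one lineage, and each block has a distinguished locus, its *anchor*. Initially there are no blocks. We apply the following rules.

1. Suppose that undoing a merger of $u$ and $v$ divides some block. Choose one divided block as the *owner*. Let its anchor be $i$, on $u$ say, and choose a locus $j$ of it on $v$. Replace all blocks on the merged lineage by two, consisting of their loci on $u$ and on $v$, with anchors $i$ and $j$. If the merger has a seed, add it to the appropriate block. Call this a *division*.
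2. Suppose that a merger has a seed but divides no block. Replace the blocks on the seed's lineage by their union with the seed, anchored at a locus of the seed. Call this block a *root*.
3. Discard any block of size one immediately.

Blocks on the same lineage always span disjoint intervals of the chromosome. The rules preserve this property. So does undoing a split, since the two pieces lie on opposite sides of a gap.

Suppose that there are $k$ roots and $m$ divisions, and that $n'$ loci remain in blocks at time $t_0-\tau$. There are $k+2m$ blocks in all, so $n_0\le k+2m+n'$.

Define the *area* of a block as $r$ times the distance between its extreme loci times its lifetime. Throughout $[t_0-\tau,t_0]$, each of the $n'$ remaining loci is in a block of size at least two. The total area is therefore at least $r\tau n'/2$.

Put $\alpha_0=\lceil4\ln(5M^2)\rceil$. Label each block of area at least $\alpha_0$ with its two extreme loci and the integer part $\alpha$ of its area. Let $\Sigma$ be the sum of these integers. Then

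$$
r\tau n'/2\le\alpha_0(k+2m)+2\Sigma .
$$

For large $K_0$ we have $r\tau\ge\max(2\alpha_0,32)$. It follows that $n'\le k+2m+\Sigma/8$, and hence

$$
Z\le4k+8m+\Sigma/4.\tag{5}
$$

The *witness* is a forest of $k$ binary trees, in which each owner is the parent of the two blocks created at its division. It records the anchor and time of each root, the partner $j$ and lifetime $s$ of each owner, and the labels. It does not record the contents of the blocks.

**Probability of a witness.** A witness names $k+m$ distinct mergers by two items and a time. Each has rate at most 1. It also imposes two families of constraints.

- The recorded pair $i,j$ of each owner stays on one lineage during the owner's lifetime $s$.
- The extreme loci of each labelled block stay on one lineage for the time needed to accumulate area $\alpha$, measured from the block's creation in the scan.

Within either family, simultaneous constraints on one lineage concern disjoint intervals. Their splitting rates therefore add. If we force the named mergers at the named times, the first family holds with probability at most $\exp(-\sum r|i-j|s)$, and the second with probability at most $e^{-\Sigma}$.

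By the Campbell formula, the density of the witness with respect to its recorded times is at most the smaller of these two bounds. It is thus at most their geometric mean,

$$
\exp\left(-\tfrac12\sum r|i-j|s-\tfrac12\Sigma\right).\tag{6}
$$

**Summing over witnesses.** By (5), $Ee^Z$ is at most the sum and integral of (6), multiplied by $e^{4k+8m+\Sigma/4}$, over all witnesses. At each block, the optional label contributes at most

$$
1+M^2\sum_{\alpha\ge\alpha_0}e^{-\alpha/4}\le2 .
$$

For large $K_0$, the choice of partner and lifetime at an owner contributes at most

$$
e^8\sum_{j\ne i}\int_0^\infty e^{-r|i-j|s/2}\,ds\le\frac{4e^8(1+\ln M)}r\le\frac1{16}.
$$

Let $\gamma_h$ bound the total weight of trees of depth at most $h$ with a given anchor and starting time. Then $\gamma_0\le2$ and $\gamma_{h+1}\le2(1+\gamma_h^2/16)$, so $\gamma_h\le4$ for all $h$.

Each root has $M$ possible anchors, a time in an interval of length $\delta$, and a factor $e^4$. The roots are unordered and have distinct anchors. Therefore

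$$
Ee^Z\le\sum_{k\ge0}\frac{(4e^4\delta M)^k}{k!}\le e^{220\delta M}.
$$

∎
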